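# Short follow-up, roughness penalties and the number of components in decompositions of sparse functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROPES method decomposes sparse longitudinal data into scores and smooth shapes, and selects the number of components itself. We show that this number can be dictated by the penalty. If each subject is followed for less than an explicit smoothing scale, a roughness penalty of order $p$ gives at most $p$ components at every stationary point, whatever the true rank, the number of subjects or the fineness of the grid. On a grid, the bound is attained and the threshold is sharp up to a constant factor. In continuous time with one visit per subject, a penalty $\int (f'''^2+\alpha_2f''^2+\alpha_1f'^2+\alpha_0f^2)$ gives solutions with at most *two* components whenever $\alpha_2^2\ge4\alpha_1$. When $\alpha_2^2<4\alpha_1$ and $\alpha_0$ is large, three can occur. We also give settings with vanishing follow-up in which a second-order penalty returns exactly two components, whether the true rank is one or infinite.

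**Keywords:** ROPES, Nuclear norm, Roughness penalty, Sparse longitudinal data, Functional snippets, Eigenvalue multiplicity, Riccati equation

## 1 Introduction

In this paper we ask what determines the number of components obtained by minimising

$$
J(U,v)=\sum_{i=1}^n\sum_{j=1}^{d_i}\big(y_{ij}-u_i^Tv(t_{ij})\big)^2+\lambda\sum_{i=1}^n|u_i|^2+\theta\sum_{s=1}^kB(v_s,v_s),\tag{1}
$$

where:

- $y_i=(y_{ij})_j$ holds the $d_i$ observations of subject $i$, made at times $t_{ij}$;
- $u_i\in\mathbb R^k$ are "scores" and $v=(v_1,\dots,v_k)^T$ are "shapes";
- $\lambda>0$ and $\theta>0$ are smoothing parameters;
- $B(f,g)=\int D^pf\,D^pg+\sum_{l=0}^{p-1}\alpha_l\int D^lf\,D^lg$ is a penalty of *order* $p\ge1$, with $\alpha_l\ge0$ and $\alpha_0>0$;
- $|\cdot|$ is the Euclidean norm.

Time is either a grid or an interval. On the *grid* $\{1,\dots,m\}$, with $m>p$, $D$ is the forward difference and $\int$ is the sum over all available differences. On the *interval* $[0,1]$, $D$ is the derivative and the shapes lie in the Sobolev space $H^p$.

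On the grid with $p=2$, this is the ROPES problem for longitudinal data of Dokumentov and Hyndman (2014, equation (27)), with constant penalty weights.

A *solution* is a minimiser of (1) over all widths $k$. Solutions exist, because width $n$ is always enough and $J$ is coercive and weakly lower semicontinuous. The *number of components* is the dimension of the span of the shapes. The data have *follow-up at most* $\delta>0$ if any two visits of the same subject are at most $\delta$ apart.

In Section 2, we prove that sufficiently short follow-up limits the number of components to $p$, and in Section 3 we show that this is sharp on the grid. In Section 4, we find exactly when a non-negative third-order form on the interval can have a three-dimensional null space. Section 5 applies these results to data with vanishing follow-up, and Section 6 discusses limitations. We first explain the motivation and the connections to earlier work.

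### 1.1 Motivation based on bone mineral density data

Dokumentov and Hyndman (2014) apply ROPES to 280 people, each measured two to four times over three to four years. They use a second-order penalty, and their canonical decomposition has two significant terms. It is tempting to read this as a fact about bone growth. Could the number two come from the order of the penalty instead?

Our results show that it can. The limitation belongs to the estimator, since analytic covariances of any finite rank are identifiable from arbitrarily short fragments of curves (Descary and Panaretos, 2019).

### 1.2 Connection to rank bounds for the nuclear norm

Problem (1) is a factorised nuclear norm problem, related to the matrix completion approach of Kidziński and Hastie (2018). The closest rank bounds that we know are of two kinds.

The first kind compares the fitted rank with a true rank. Bach (2008) gives conditions for rank consistency. McRae (2024) bounds the fitted rank by $1.1$ times the true rank under restricted isometry and small noise; see McRae and Zhang (2026) for recent recovery and landscape guarantees. Restricted isometry fails here, because a matrix supported on one unobserved entry is invisible.

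The second kind gives *some* solution of low rank. Pataki (1998) yields a rank of order the square root of the number of observations. The treewidth bound of Laurent and Varvitsiotis (2014) yields $\delta+1$ when $\delta\ge p$ is measured in grid steps. This is 13 to 17 for the quarterly grid and follow-up described in the bone density study, and it diverges as the grid is refined.

Under the condition of Theorem 1, we obtain the bound $p$ for *every* stationary point, with no model for the data.

### 1.3 Connection to differential equations

With one visit per subject, the shapes solve a differential or difference equation of order $2p$ with $p$ boundary conditions at each end. The bound $p$ is then classical. Repeated visits make the equation non-local, with both delayed and advanced terms. We handle these with the weighted norm of Bielecki (1956), in the spirit of the theory of small delays (Driver, 1976).

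For $p=3$ we improve the classical bound. The oscillation theory of two-term equations in Jones (1980) and Elias (1984) assumes a coefficient of fixed sign, whereas ours changes sign. The Riccati equation that we use is standard (Coppel, 1971). The identity (11) for the cube root of the Wronskian appears to be new.

## 2 The number of components under short follow-up

Let $r_{ij}=y_{ij}-u_i^Tv(t_{ij})$ be the residuals, and let $|r_i|_1=\sum_j|r_{ij}|$. Let $\mathcal S(t)$ be the set of subjects with a visit in $(t-\delta,t]$. Define

$$
\Lambda=\frac1{\lambda\theta\delta}\max_t\sum_{i\in\mathcal S(t)}|r_i|_1^2,\qquad
\Lambda_Y=\frac1{\lambda\theta\delta}\max_t\sum_{i\in\mathcal S(t)}d_i|y_i|^2 .
$$

The quantity $\Lambda^{-1/(2p)}$ has units of time and serves as the smoothing scale. The quantity $\Lambda_Y$ can be computed before fitting.

**Theorem 1.** *On the grid or the interval, suppose that follow-up is at most $\delta$. A stationary point of (1), of any width, has at most $p$ components if*

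$$
c_p\,\Lambda\delta^{2p}+\sum_{l=0}^{p-1}\alpha_l\Big(\frac{\delta}{2p}\Big)^{2(p-l)}<1,
\qquad c_p=\frac{e^{2p}}{(2p)^{2p-1}(1-e^{-2p})}.\tag{2}
$$

*If the assumptions hold after $N$ subjects are omitted from the definitions of $\delta$ and $\Lambda$, there are at most $p+N$ components.*

Numerically, $c_1<4.28$, $c_2<0.87$ and $c_3<0.053$.

The proof consists of two propositions. For any array $r=(r_{ij})$, write

$$
r_i(f)=\sum_jr_{ij}f(t_{ij}),\qquad A(f,g)=\frac1{\lambda\theta}\sum_ir_i(f)r_i(g),\qquad Q=B-A .
$$

Let $\mathcal N(Q)=\{f:Q(f,g)=0\text{ for all }g\}$. Completing squares shows that any pair $(\tilde U,\tilde v)$, with residuals $\tilde r$, satisfies

$$
J(\tilde U,\tilde v)=2r^Ty-|r|^2+|\tilde r-r|^2+\lambda\sum_i\Big|\tilde u_i-\frac{r_i(\tilde v)}\lambda\Big|^2+\theta\sum_sQ(\tilde v_s,\tilde v_s).\tag{3}
$$

The first proposition collects standard optimality facts (compare Bach et al., 2008).

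**Proposition 1.** *Let $(U,v)$ be a stationary point with residuals $r$, and let $V_i$ be the matrix with rows $v(t_{ij})^T$.*

1. *We have $\lambda u_i=r_i(v)$ and $r_i=(I+V_iV_i^T/\lambda)^{-1}y_i$. All shapes lie in $\mathcal N(Q)$, and $\Lambda\le\Lambda_Y$.*
2. *If $Q\ge0$, then $(U,v)$ is a solution, and all solutions have residuals $r$.*
3. *If $(U,v)$ is a local minimum with fewer than $k$ components, then $Q\ge0$. In particular, $Q\ge0$ at every solution.*

*Proof.* The stationarity equations are $\lambda u_i=r_i(v)$ and $\theta B(v_s,g)=\sum_iu_{is}r_i(g)$ for all $g$. Substitution gives $Q(v_s,g)=0$ and $y_i=r_i+V_iV_i^Tr_i/\lambda$. Hence $|r_i|_1^2\le d_i|r_i|^2\le d_i|y_i|^2$. This proves part 1, and part 2 follows from (3).

For part 3, take a unit vector $z$ with $z^Tv\equiv0$, so that also $z^Tu_i=0$. Replace $v$ by $v+\varepsilon fz$ and $u_i$ by $u_i+\varepsilon r_i(f)z/\lambda$. The residuals change by $O(\varepsilon^2)$. By (3), $J$ changes by $\theta\varepsilon^2Q(f,f)+O(\varepsilon^4)$, so $Q(f,f)\ge0$. This applies to any solution after a zero column is appended. □

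The same equations give $\lambda U^TU=\theta\,[B(v_s,v_{s'})]_{s,s'}$. Thus the number of components is also the rank of the fitted curves, which is the number of non-zero canonical values.

**Proposition 2.** *Suppose that follow-up is at most $\delta$ and (2) holds. If $f\in\mathcal N(Q)$ and $f,Df,\dots,D^{p-1}f$ vanish at the left endpoint, then $f=0$.*

*Proof.* For $j\ge1$, let $G_j(x)=0$ when $x\le0$. For $x>0$, put

$$
G_j(x)=\frac{x^{2j-1}}{(2j-1)!}\ \text{ on the interval},\qquad
G_j(x)=\frac{x\prod_{i=1}^{j-1}(x^2-i^2)}{(2j-1)!}\ \text{ on the grid}.
$$

On the grid, $\sum_xG_j(x)\zeta^x=\zeta^j(1-\zeta)^{-2j}$. So the central second difference of $G_j$ is $G_{j-1}$, where $G_0$ is the indicator of zero. Since $2\sinh(\gamma/2)\ge\gamma$, in both settings and for every $\gamma>0$,

$$
0\le G_j(x)\le\frac{x_+^{2j-1}}{(2j-1)!},\qquad \int_{x>0} G_j(x)e^{-\gamma x}\le\gamma^{-2j}.\tag{4}
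$$

Fix a time $t$ and test $Q(f,\cdot)=0$ against $g_t(s)=G_p(t-s)$. We integrate, or sum, by parts. There are no boundary terms, because $f$ vanishes to order $p$ at the left end and $g_t$ vanishes to order $p$ at the right end. We obtain

$$
(-1)^pf(t)+\sum_{l<p}(-1)^l\alpha_l\int G_{p-l}(t-s)f(s)\,ds=A(f,g_t).\tag{5}
$$

Put $\gamma=2p/\delta$ and $M=\max_se^{-\gamma s}|f(s)|$. By (4), the sum in (5) has absolute value at most $Me^{\gamma t}\sum_{l<p}\alpha_l\gamma^{-2(p-l)}$.

To bound the right side, let $\kappa$ be the measure to which visit $(i,j)$ contributes mass $|r_i|_1|r_{ij}|/(\lambda\theta)$ at $t_{ij}$. Every interval $(x-\delta,x]$ has mass at most $\Lambda\delta$. Summing over consecutive intervals gives

$$
K(x):=\int_{s\le x}e^{\gamma s}\,d\kappa(s)\le\frac{\Lambda\delta\,e^{\gamma x}}{1-e^{-2p}} .
$$

The bound on follow-up gives $|r_i(f)|\le M|r_i|_1e^{\gamma(t_{ij}+\delta)}$ for each $j$. Therefore

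$$
\begin{aligned}
|A(f,g_t)|&\le Me^{2p}\int\frac{(t-s)_+^{2p-1}}{(2p-1)!}e^{\gamma s}\,d\kappa(s)\\
&=Me^{2p}\int_{-\infty}^t\frac{(t-x)^{2p-2}}{(2p-2)!}K(x)\,dx
\ \le\ Me^{\gamma t}c_p\Lambda\delta^{2p},
\end{aligned}
$$

where the last integral is an ordinary integral in both settings.

Divide (5) by $e^{\gamma t}$ and maximise over $t$. Then $M$ is at most $M$ times the left side of (2), so $M=0$. □

Proposition 2 gives $\dim\mathcal N(Q)\le p$, and the shapes lie in $\mathcal N(Q)$. If $N$ subjects are omitted, we impose the $N$ further conditions $r_i(f)=0$, which remove their terms from (5). This proves Theorem 1.

**Corollary 1.** *Suppose that follow-up is at most $\delta$ and (2) holds with $\Lambda_Y$ in place of $\Lambda$. Then every stationary point has at most $p$ components, and every local minimum of width $k\ge p+1$ is a solution.*

This follows from Theorem 1 and Proposition 1.

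For example, let the subjects be independent and identically distributed, with at most $d$ visits each, and let $\lambda\theta=n\tau$. Suppose that $\mathrm E\big[|y_1|^2\,\mathbf 1\{\text{subject 1 is seen in }I\}\big]\le C\delta$ for every interval $I$ of length $2\delta$. The law of large numbers, applied to finitely many such intervals, gives $\limsup\Lambda_Y\le dC/\tau$ almost surely. If the sum in (2) is at most $1/2$, obtaining more than $p$ components in large samples therefore requires $\tau\le2c_pdC\delta^{2p}$.

## 3 Sharpness of the bound

The number $p$ cannot be lowered. Moreover, once $\Lambda\delta^{2p}$ is allowed to reach a larger constant, there is no bound depending only on $p$.

**Theorem 2.** *Work on the grid, with any $\lambda,\theta>0$ and an integer $\delta$.*

1. *If $\delta\ge p$ and the $\alpha_l$ are sufficiently small, there are data satisfying the assumptions of Corollary 1 for which every solution has exactly $p$ components.*
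2. *There is a constant $C_p$, depending only on $p$, with the following property. Suppose that $\delta\ge8p+4$, that $\alpha_l\delta^{2(p-l)}\le1$ for all $l$, and that $1\le N\le\min(m/\delta,\delta/4)$. Then there are data with follow-up at most $\delta$ and $\Lambda_Y\delta^{2p}\le C_p$ for which every solution has exactly $N$ components.*

We identify forms with $m\times m$ matrices. We first show how to build data from a prescribed $Q$.

**Proposition 3.** *Let $Q\ge0$ have an $N$-dimensional null space, and suppose that no non-zero null vector vanishes on $\{1,\dots,h\}$, where $h\le\min(\delta,m)$. Suppose also that*

$$
B-Q=\sum_{i=1}^{n_0}\beta_i\beta_i^T+E,
$$

*where each $\beta_i$ has $d_i$ non-zero entries, at most $\delta$ apart, and $E$ is positive definite with $E_{st}=0$ for $|s-t|>\delta$. Then there are data with follow-up at most $\delta$ for which every solution has exactly $N$ components, and*

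$$
\Lambda_Y\le\frac2\delta\Big(\max_t\sum_{i\le n_0,\ i\in\mathcal S(t)}d_i|\beta_i|^2+(\delta+1)\operatorname{tr}E\Big),\tag{6}
$$

*where subject $i$ is visited on the support of $\beta_i$.*

*Proof.* Let $e_s$ denote the coordinate vectors. For small $\varepsilon>0$, the matrix $E-\varepsilon\sum_{s\le t\le h}(e_s+e_t)(e_s+e_t)^T$ is positive definite and has bandwidth at most $\delta$. Its Cholesky factor has the same bandwidth. So $B-Q=\sum_{i\le n}\beta_i\beta_i^T$, where the additional vectors have supports of diameter at most $\delta$ and include all the $\sqrt\varepsilon(e_s+e_t)$. Their squared norms sum to $\operatorname{tr}E$.

Let $v$ be a basis of $\mathcal N(Q)$, and set

$$
r_i=\sqrt{\lambda\theta}\,\beta_i,\qquad u_i=r_i(v)/\lambda,\qquad y_{ij}=r_{ij}+u_i^Tv(t_{ij}).
$$

By (3), this is a solution. Scaling $v$ down so that $|y_i|^2\le2|r_i|^2$ gives (6).

Any other solution $\tilde v$ has the same residuals, and hence at most $N$ components. It also satisfies $|r_i(\tilde v)|^2=\lambda r_i^T(y_i-r_i)=|r_i(v)|^2$. Thus $|\tilde v(s)+\tilde v(t)|=|v(s)+v(t)|$ for $s\le t\le h$. The Gram matrices of $\tilde v(1),\dots,\tilde v(h)$ and $v(1),\dots,v(h)$ are therefore equal, and the latter has rank $N$. □

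Part 1 of Theorem 2 follows by taking $Q(f,f)=\int(D^pf)^2$, $h=p$ and $n_0=0$. The null space consists of the polynomials of degree less than $p$, and $\operatorname{tr}E\to0$ as the $\alpha_l$ tend to zero.

For part 2, put $h=\lfloor\delta/2\rfloor$. Below, $C$ denotes constants depending only on $p$.

**Proposition 4.** *Under the assumptions of part 2, there is a vector $b$ supported in $(p,h/2]$ with $B(b,b)=1$, such that $\beta=Bb$ has at most $2p+1$ non-zero entries, all in $[1,h/2]$, and $|\beta|^2\le C\delta^{1-2p}$.*

*Proof.* Let $g=\lfloor h/(4p+2)\rfloor\ge1$. The vectors $\beta$ supported on $\{g,2g,\dots,(2p+1)g\}$ form a space of dimension $2p+1$. Choose a non-zero one for which $b=B^{-1}\beta$ vanishes at the first $p$ and last $p$ grid points of $[g,(2p+1)g]$. Normalise so that $B(b,b)=1$.

Let $b^o$ be the part of $b$ outside this window. It is separated from the rest of $b$ by $p$ zeros. So $B(b^o,b^o)=B(b,b^o)=\beta^Tb^o=0$, and $b^o=0$.

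Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and let $f(t)=\sum_j\operatorname{sign}(\beta(jg))\chi(t/g-j)$. Then $|D^lf|\le Cg^{-l}$, and $D^lf$ has at most $Cg$ non-zero entries. Since $\delta/C\le g\le\delta$,

$$
|\beta|^2\le|\beta|_1^2=B(b,f)^2\le B(f,f)\le C\delta^{1-2p}.\qquad\square
$$

For $i\le N$, let $b_i$ and $\beta_i$ be the translates of $b$ and $\beta$ by $(i-1)h$. Each $b_i$ vanishes at the first and last $p$ points of the grid, so $Bb_i=\beta_i$. The $b_i$ are therefore $B$-orthonormal. By Bessel's inequality, $Q_0=B-\sum_i\beta_i\beta_i^T$ is non-negative, and its null space is spanned by the $b_i$.

We now perturb $Q_0$ so that all its null vectors are visible in the first window. Let $(Sf)(t)=f(t+h-1)$, with $f$ extended by zero, and put

$$
Q_\eta=(I-\eta S)^TQ_0(I-\eta S),\qquad Q=(1-\varepsilon)Q_\eta .
$$

The null space of $Q$ is spanned by the vectors $\eta^{1-i}\sum_{j\ge0}\eta^jS^jb_i$. On $\{1,\dots,h\}$, the terms with $j<i-1$ vanish. As $\eta\to0$, the restrictions of these vectors therefore converge to the translates $b(\cdot-i+1)$. These translates are supported in $\{1,\dots,h\}$ and are linearly independent. Hence the restrictions are independent for small $\eta>0$.

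Finally,

$$
B-Q=(1-\varepsilon)\sum_i\beta_i\beta_i^T+E,\qquad E=\varepsilon B+(1-\varepsilon)(Q_0-Q_\eta).
$$

The bandwidth of $E$ is at most $2h\le\delta$. Choosing first $\varepsilon$ and then $\eta$ small makes $E$ positive definite with arbitrarily small trace. An interval of length $\delta$ meets the supports of at most four $\beta_i$. Propositions 3 and 4 now give $\Lambda_Y\delta^{2p}\le C_p$, and Theorem 2 is proved.

## 4 Penalties of order three

Theorem 1 suggests raising the order to three in order to obtain a third component. This need not work. For a finite signed measure $q$ on $[0,1]$, consider

$$
Q(f,f)=\int_0^1\big(f'''^2+\alpha_2f''^2+\alpha_1f'^2\big)\,dt+\int_{[0,1]}f^2\,dq,\qquad f\in H^3.\tag{7}
$$

**Theorem 3.** *Let $\alpha_1,\alpha_2\ge0$.*

1. *If $\alpha_2^2\ge4\alpha_1$ and $Q\ge0$, then $\dim\mathcal N(Q)\le2$, except when $\alpha_1=\alpha_2=0$ and $q=0$.*
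2. *If $\alpha_2^2<4\alpha_1$, there is a $q$ with a smooth density such that $Q\ge0$ and $\mathcal N(Q)$ has a basis $v_1,v_2,v_3$ whose six products $v_jv_l$, $j\le l$, are linearly independent.*

**Corollary 2.** *On the interval, let $p=3$ and $\alpha_2^2\ge4\alpha_1$. If each subject has one visit, every solution of (1) has at most two components, for all data and all $\lambda,\theta,\alpha_0>0$.*

Indeed, in this case $A(f,f)=\int f^2d\mu$ for an atomic measure $\mu$. So $q=\alpha_0\,dt-\mu\ne0$, and Proposition 1 applies.

We prove Theorem 3 through three propositions. Write $\mathbf j f=(f,f',f'')^T$ and

$$
W=\begin{pmatrix}w_{00}&w_{01}&c\\w_{01}&w_{11}&b\\c&b&a\end{pmatrix}.
$$

The Riccati equations associated with (7) are

$$
a'=\alpha_2-2b-a^2,\quad b'=-c-w_{11}-ab,\quad c'=-w_{01}-ac,\quad w_{11}'=\alpha_1-2w_{01}-b^2,\tag{8}
$$

$$
w_{01}'=-w_{00}-bc,\qquad w_{00}'=q-c^2.\tag{9}
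$$

The potential $q$ does not appear in (8).

**Proposition 5.** *We always have $\dim\mathcal N(Q)\le3$. If $Q\ge0$ and equality holds, then there are Lipschitz functions $a,b,c,w_{01},w_{11}$ on $[0,1]$ which satisfy (8) and vanish at both endpoints.*

*Proof.* For $f\in\mathcal N(Q)$, define

$$
P_0(x)=\int_{[0,x]}f\,dq,\qquad P_1(x)=\int_0^x(\alpha_1f'-P_0),\qquad P_2(x)=\int_0^x(\alpha_2f''-P_1).
$$

Let $Q_x$ be the form (7) with integration restricted to $[0,x]$. Integration by parts gives

$$
Q_x(f,g)=(P_0g+P_1g'+P_2g'')(x)+\int_0^x(f'''-P_2)g'''.\tag{10}
$$

At $x=1$, the values $\mathbf jg(1)$ and the function $g'''$ are arbitrary. So $f'''=P_2$ and $P_0(1)=P_1(1)=P_2(1)=0$.

If $\mathbf jf$ vanishes at an endpoint, so do $P_0,P_1,P_2$, and Gronwall's inequality gives $f=0$. Hence $\dim\mathcal N(Q)\le3$.

Now let $Q\ge0$, and suppose that $\mathbf jf(x)=0$ at an interior point. Then $f_1=f\mathbf 1_{[0,x]}$ lies in $H^3$, and $Q(f_1,f_1)=Q(f,f_1)=0$. Since $Q\ge0$, both $f_1$ and $f-f_1$ lie in $\mathcal N(Q)$. Each vanishes near an endpoint, so $f=0$.

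If the dimension is three, the map $f\mapsto\mathbf jf(x)$ is therefore an isomorphism for every $x$. Define $W(x)$ by $(P_0,P_1,P_2)^T=W\,\mathbf jf$. By (10), $W$ is symmetric. Its last two rows are Lipschitz and vanish at both endpoints, because this is true of $P_1$ and $P_2$.

Finally, substitute $f'''=af''+bf'+cf$ into $P_2'=\alpha_2f''-P_1$ and compare the coefficients of $f''$, $f'$ and $f$. This gives the first three equations in (8). The coefficient of $f'$ in $P_1'=\alpha_1f'-P_0$ gives the fourth. □

The entry $a$ is the logarithmic derivative of the Wronskian of $\mathcal N(Q)$. Thus $\varphi$ below is, up to a constant, the cube root of that Wronskian.

**Proposition 6.** *Suppose that (8) holds, and let $\varphi>0$ satisfy $\varphi'=a\varphi/3$. Put*

$$
L=2c-w_{11},\qquad\Psi=\varphi^2\Big(L-\frac23ab-\frac19a^3\Big).
$$

*Then*

$$
\big(4\Psi+10\alpha_2\varphi\varphi'\big)'=21\varphi''^2+6\alpha_2\varphi'^2+(\alpha_2^2-4\alpha_1)\varphi^2.\tag{11}
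$$

*Proof.* By (8), $L'=b^2-2ac-\alpha_1$ and $b'=L-3c-ab$. Hence

$$
\frac{\Psi'}{\varphi^2}=\frac{2a}3\Big(L-\frac23ab-\frac{a^3}9\Big)+L'-\Big(\frac{2b}3+\frac{a^2}3\Big)(\alpha_2-2b-a^2)-\frac{2a}3(L-3c-ab).
$$

After substituting $L'$, the terms in $L$ and $c$ cancel. With $s=b+a^2/3$, what remains is

$$
\frac{\Psi'}{\varphi^2}=\frac73s^2-\alpha_1-\alpha_2\Big(\frac23s+\frac{a^2}9\Big).
$$

Also $a/3=\varphi'/\varphi$ and $\varphi''/\varphi=a'/3+a^2/9=(\alpha_2-2s)/3$. Eliminating $a$ and $s$ gives

$$
4\Psi'=21\varphi''^2-10\alpha_2\varphi\varphi''-4\alpha_2\varphi'^2+(\alpha_2^2-4\alpha_1)\varphi^2,
$$

which is (11). □

Let $\mathcal E(\varphi)$ be the integral over $[0,1]$ of the right side of (11). If $Q\ge0$ and $\dim\mathcal N(Q)=3$, then $\Psi$ and $\varphi'$ vanish at both endpoints, so $\mathcal E(\varphi)=0$.

When $\alpha_2^2\ge4\alpha_1$, this forces $\varphi''=0$ and $\alpha_2^2=4\alpha_1$. Since $\varphi'(0)=0$, we get $a=0$, and then $b=\alpha_2/2$ by (8). As $b(0)=0$, both $\alpha_2$ and $\alpha_1$ vanish. Next $L'=0$, so $L=0$ and $c=(L-b'-ab)/3=0$. Thus $\mathcal N(Q)$ consists of the quadratic polynomials, and $Q(1,\cdot)=0$ gives $q=0$. This proves part 1.

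**Proposition 7.** *If $\alpha_2^2<4\alpha_1$, there is a smooth function $q$ for which (8) and (9) have a smooth solution with $W(0)=W(1)=0$. It can be chosen so that, on $[\frac13,\frac12]$, we have $a=0$, $b=\alpha_2/2$ and $c'\ne0$.*

*Proof.* Solve (8) and (9) with $q=0$ near each endpoint, starting from $W=0$ there. Let $\varphi_0$ and $\varphi_1$ be the corresponding functions $\varphi$, normalised to equal one at their endpoints. Their first derivatives vanish there.

Let $\mathcal C$ be the convex set of smooth positive functions equal to $\varphi_0$ near $0$, to $\varphi_1$ near $1$, and to $1$ on $[\frac13,\frac12]$. Cut off $\varphi_0-1$ and $\varphi_1-1$ within distance $\varepsilon$ of the endpoints. Their second derivatives stay bounded, so we obtain members of $\mathcal C$ converging to $1$ in $H^2$. Hence $\mathcal E$ takes negative values on $\mathcal C$. Adding $\varepsilon\sin(t/\varepsilon)$ times a bump supported in $(\frac12,\frac23)$ gives positive values. By continuity, some $\varphi\in\mathcal C$ has $\mathcal E(\varphi)=0$.

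Put $a=3\varphi'/\varphi$ and $b=(\alpha_2-a'-a^2)/2$. Define $\Psi$ by (11) with $\Psi(0)=0$, and obtain $L$ from $\Psi$. Then set

$$
c=\frac{L-b'-ab}3,\quad w_{11}=2c-L,\quad w_{01}=-c'-ac,\quad w_{00}=-w_{01}'-bc,\quad q=w_{00}'+c^2.
$$

Reading the proof of Proposition 6 backwards gives $L'=b^2-2ac-\alpha_1$, which is the last equation in (8). The other equations hold by definition.

We have $\Psi(0)=\Psi(1)=0$, and the formulae above determine $W$ locally from $\varphi$ and $\Psi$. So $W$ agrees with the original solutions near the endpoints, and $W(0)=W(1)=0$. On $[\frac13,\frac12]$, we have $a=0$, $b=\alpha_2/2$ and $3c'=L'=\alpha_2^2/4-\alpha_1\ne0$. □

For this $W$ and any $f\in H^3$, equations (8) and (9) give

$$
\big((\mathbf jf)^TW\,\mathbf jf\big)'=f'''^2+\alpha_2f''^2+\alpha_1f'^2+qf^2-(f'''-af''-bf'-cf)^2 .
$$

Hence $Q(f,f)=\int(f'''-af''-bf'-cf)^2$. This form is non-negative and has a three-dimensional null space. Let $v=(v_1,v_2,v_3)^T$ be a basis.

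Suppose that $v^T\Xi v\equiv0$ for a symmetric matrix $\Xi$, and write $C_{jl}=(v^{(j)})^T\Xi v^{(l)}$. On $[\frac13,\frac12]$ we have $v'''=bv'+cv$ with $b$ constant. Differentiating $C_{00}=0$ repeatedly gives

$$
C_{01}=0,\qquad C_{02}=-C_{11},\qquad C_{12}=0,\qquad C_{22}=-bC_{11}.
$$

Since $C_{11}'=2C_{12}=0$, the function $C_{22}$ is constant. Therefore $0=C_{23}=-cC_{11}$. As $c\not\equiv0$, all $C_{jl}$ with $j,l\le2$ vanish, and so $\Xi=0$. This completes the proof of Theorem 3.

## 5 Decomposition of data with vanishing follow-up

Work on the interval, and fix $B$, $\lambda$, $\tau>0$ and $d$. Consider a sequence of data sets in which:

- the $n$th set has $n$ subjects, each with $d$ visits, and $\theta=n\tau$;
- follow-up is at most $\delta_n$, where $\delta_n\to0$;
- $n^{-1}\sum_i|y_i|^2$ is bounded;
- the measures with mass $\bar y_i^2/n$ at $t_{i1}$ converge weakly to a measure $\nu$, where $\bar y_i$ is the mean of $y_i$.

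We call $\nu$ the *variance profile*.

**Theorem 4.** *For such a sequence, every solution has at most $p$ components for all large $n$. The following also hold for every solution, for all large $n$.*

1. *If $p=2$ and $\alpha_1=0$, there are exactly two components whenever $\nu$ lies in a certain weakly open set. This set depends on the fixed parameters and contains a measure with a smooth positive density.*
2. *If $p=3$ and $\alpha_2^2\ge4\alpha_1$, there are at most two components. When $\alpha_1=\alpha_2=0$, we assume that $\nu$ is not of the form $\pi(t)^2dt$ with $\pi$ a polynomial of degree at most four.*
3. *If $p=3$, $\alpha_2^2<4\alpha_1$ and $\alpha_0$ is sufficiently large, there is a profile with a smooth positive density for which there are exactly three components.*

The bound $p$ follows from Corollary 1, since $\Lambda_Y\delta_n^{2p}=O(\delta_n^{2p-1})$. After a rotation, we can therefore take all solutions to have width $p$.

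For shapes $v$, define

$$
F_\nu(v)=\int\psi(|v|^2)\,d\nu+\tau\sum_sB(v_s,v_s),\qquad\psi(x)=\frac{\lambda d}{\lambda+dx},
$$

$$
\mu_v=\frac{\lambda d^2}{\tau(\lambda+d|v|^2)^2}\,\nu,\qquad Q^v(f,g)=B(f,g)-\int fg\,d\mu_v .
$$

If the shapes $v$ lie in $\mathcal N(Q^v)$, then for $\tilde v$ of any width,

$$
F_\nu(\tilde v)-F_\nu(v)=\int\big[\psi(|\tilde v|^2)-\psi(|v|^2)-\psi'(|v|^2)(|\tilde v|^2-|v|^2)\big]d\nu+\tau\sum_sQ^v(\tilde v_s,\tilde v_s).\tag{12}
$$

The function $\psi$ is strictly convex, so the bracket is positive unless $|\tilde v|=|v|$.

**Proposition 8.** *Every subsequence of solutions has a further subsequence, with a constant number $N$ of components, whose shapes converge uniformly to a minimiser $v$ of $F_\nu$. Moreover, $Q^v\ge0$, the shapes $v$ lie in $\mathcal N(Q^v)$, and*

$$
\dim\operatorname{span}(v_1,\dots,v_p)\le N\le\dim\mathcal N(Q^v).
$$

*Proof.* Comparison with $J(0,0)$ shows that the shapes are bounded in $H^p$. Pass to a subsequence with constant $N$ which converges weakly, and hence uniformly, to some $v$.

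Bounded subsets of $H^p$ are equicontinuous. So $V_iV_i^T=|v(t_{i1})|^2\mathbf 1\mathbf 1^T+o(1)$ uniformly in $i$. By Proposition 1,

$$
r_i(f)=\frac{\lambda d\,\bar y_i}{\lambda+d|v(t_{i1})|^2}f(t_{i1})+o(1)|y_i|,
$$

uniformly in $i$ and over bounded sets of $f$. Consequently,

$$
A_n(f_n,g_n)\to\int fg\,d\mu_v\qquad\text{whenever }f_n\rightharpoonup f\text{ and }g_n\rightharpoonup g\text{ in }H^p .
$$

Since $Q_n=B-A_n\ge0$, we get $Q^v\ge0$. Weak limits of elements of $\mathcal N(Q_n)$ lie in $\mathcal N(Q^v)$. In particular the shapes $v$ do, and (12) shows that $v$ is a minimiser.

The lower bound on $N$ holds because linear independence is an open condition. For the upper bound, take $B$-orthonormal $f_1^n,\dots,f_N^n$ in $\mathcal N(Q_n)$, and pass to weak limits $f_1,\dots,f_N\in\mathcal N(Q^v)$. Then

$$
B(f_j,f_l)=\int f_jf_l\,d\mu_v=\lim A_n(f_j^n,f_l^n)=\lim B(f_j^n,f_l^n),
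$$

so the limits are also orthonormal. □

For part 2, suppose that three components occur infinitely often. Then some limit has $\dim\mathcal N(Q^v)\ge3$. Theorem 3 forces $\alpha_1=\alpha_2=0$ and $\mu_v=\alpha_0\,dt$. The shapes $v$ are then quadratic polynomials, and $\nu$ is a positive multiple of $(\lambda+d|v|^2)^2dt$. This is the excluded case.

For parts 1 and 3, we choose a measure $\mu$ with a smooth positive density such that the form $B(f,f)-\int f^2d\mu$ is non-negative, and its null space has a basis $v_1,\dots,v_p$ with independent products:

- in part 1, take $\mu=\alpha_0\,dt$ and $v=(1,t)^T$;
- in part 3, take $\mu=(\alpha_0-q)\,dt$, with $q$ and $v$ from Theorem 3 and $\alpha_0>\max q$.

Put $\nu_*=\tau(\lambda+d|v|^2)^2\mu/(\lambda d^2)$, so that $\mu_v=\mu$. By (12), every minimiser of $F_{\nu_*}$ has the form $\tilde v=Rv$ for a matrix $R$, with $|\tilde v|=|v|$ everywhere. Independence of the products gives $R^TR=I$. So every minimiser has $p$ components. Proposition 8 now proves part 3, and part 1 for $\nu=\nu_*$.

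To extend part 1, suppose that $\nu_j\to\nu_*$ weakly and that each $F_{\nu_j}$ has a minimiser with at most one component. These minimisers can be taken to have width one, and they are bounded in $H^2$. A weak limit minimises $F_{\nu_*}$, by uniform convergence and lower semicontinuity of $B$. This is a contradiction. Hence all minimisers have at least two components for $\nu$ near $\nu_*$, and Proposition 8 completes the proof of Theorem 4.

To interpret part 1, take a continuous positive $\sigma$ with $\sigma(t)^2dt$ in the open set, and let the first visit times be independent and uniform. Consider noiseless curves $\sigma(t)\xi_i$, with independent standard normal $\xi_i$. Consider also curves $\sigma(t)X_i(t)$, with independent stationary Ornstein–Uhlenbeck processes $X_i$ of unit variance. The first population has rank one and the second has infinite rank. By the law of large numbers and continuity of the paths, both have variance profile $\sigma^2dt$. Almost surely, both are decomposed into exactly two components for all large $n$.

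## 6 Discussion, limitations and extensions

We have shown that, under short follow-up, the number of components selected by ROPES should not be read as an estimate of the dimension of the process. Condition (2) can be checked from the residuals, or in advance from the data. When it holds, component $p+1$ is absent for reasons unrelated to the true rank. When it holds with $\Lambda_Y$, width $p+1$ can replace the width $\min(n,m)$ of the original method without creating spurious local minima.

We have not verified (2) for the published bone density fit, because its smoothing parameters are not reported. Our results provide a mechanism for its two components, but do not prove that this mechanism produced them. They also do not cover the mortality application, in which the scores are smoothed as well. Theorem 2 locates the threshold only up to a constant factor, and Theorem 3 is proved only in continuous time.

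The main open question concerns higher orders. We conjecture that for every $p\ge2$, with $\alpha_1=\dots=\alpha_{p-1}=0$ and one visit per subject, every solution on the interval has at most two components. Theorem 1 and Corollary 2 prove this for $p=2$ and $p=3$. We have no proof for $p\ge4$.

## References

Bach, F. R. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9:1019–1048.

Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.

Bielecki, A. (1956). Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bulletin de l'Académie Polonaise des Sciences, Classe III*, 4:261–264.

Coppel, W. A. (1971). *Disconjugacy*. Lecture Notes in Mathematics 220. Springer.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika*, 106(1):145–160.

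Dokumentov, A. and Hyndman, R. J. (2014). Low-dimensional decomposition, smoothing and forecasting of sparse functional data. Working Paper 16/14, Department of Econometrics and Business Statistics, Monash University.

Driver, R. D. (1976). Linear differential systems with small delays. *Journal of Differential Equations*, 21:148–166.

Elias, U. (1984). Comparison theorems for disfocality and disconjugacy of differential equations. *SIAM Journal on Mathematical Analysis*, 15(5).

Jones, G. D. (1980). Oscillation properties of $y^{(n)}+py=0$. *Proceedings of the American Mathematical Society*, 78:239–244.

Kidziński, Ł. and Hastie, T. (2018). Modeling longitudinal data using matrix completion. arXiv:1809.08771.

Laurent, M. and Varvitsiotis, A. (2014). A new graph parameter related to bounded rank positive semidefinite matrix completions. *Mathematical Programming*, 145:291–325.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

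McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358.
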